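# Stationarity in all weights but one for collision-free Caputo backpropagation with the terminal at the smallest weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Caputo backpropagation (BP) algorithm of Wang, Wen, Gou, Ye and Chen places the lower terminal of the fractional derivative at the smallest weight. Its fractional gradient tends to zero, but this can happen while every ordinary partial derivative stays large. We determine what happens to the ordinary gradient when the terminal is recomputed at each step. We assume a Lipschitz gradient, a bounded spread of the weights, learning rates comparable to a small number $\eta$, and a non-collision condition. For distinct initial weights, the last condition holds almost surely under an arbitrarily small random perturbation of the rates. Then the algorithm of order $\alpha\in(0,1)$ makes all partial derivatives *but one* smaller than $\varepsilon$ within $O(\eta^{-1/\alpha}\varepsilon^{-1-1/\alpha})$ steps. Both exponents are sharp, and the one exception cannot be removed. For sigmoid networks with bounded weights, fewer generic samples than input features, and initial error below that of the zero network, the error is $O(k^{-2\alpha/(1-\alpha)})$. The continuous-time limit has no such stationarity guarantee.

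**Keywords:** Fractional calculus; Backpropagation; Caputo derivative; Lower terminal; Iteration complexity

## 1. Introduction

A Caputo derivative depends on a lower terminal, and so does a gradient method built on it. Following the fractional steepest descent approach of Pu et al. (2015), Wang et al. (2017) trained BP networks with one terminal shared by all weights, namely their minimum. For bounded weights, they proved that the error decreases and that the fractional gradient tends to zero.

A zero of a fractional gradient need not be a stationary point, and later work addressed this by redesigning the method. Wei et al. (2020) moved the terminal to an earlier iterate, shifted the fractional factor, or varied the order. Shin et al. (2021) also used an earlier iterate as the terminal. Aggarwal (2024) obtained rates for the ordinary gradient by giving each coordinate its own terminal, computed from its partial derivative.

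A similar difficulty occurs in mirror descent. With a frozen terminal, the continuous-time version of Caputo BP is a tempered mirror flow (Amid & Warmuth, 2020). Chen, Li and So (2024) showed that Bregman methods with barrier kernels can stay arbitrarily long near non-stationary boundary points. Chen, Fan and So (2026) studied the convergence of Bregman iterates. In these works the boundary is fixed.

In the algorithm of Wang et al. the boundary is itself a weight, and that weight receives a zero update. This raises a question that we have not found in the literature: *can the algorithm lower its own terminal far enough to reach a true stationary point?* In continuous time the terminal never moves. In discrete time, two weights can jump over each other in turn and carry the terminal down with them. Our contributions are as follows.

(1) Under the smoothness, learning-rate and non-collision conditions (A1)–(A3) of Section 4, all partial derivatives but one are small at most iterations. We give an iteration bound and match it with an example.

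(2) For distinct initial weights, the non-collision condition holds for almost every sequence of rates in an arbitrarily short interval. The iteration bound is then polynomial in the number of weights. For an exactly constant rate we prove a weaker statement without this condition.

(3) Under (A1)–(A3) and a Polyak–Łojasiewicz-type inequality, the error is $O(k^{-2\alpha/(1-\alpha)})$, and this exponent is sharp. We verify the inequality for a class of sigmoid networks.

The closest rate is Theorem 20 of Aggarwal (2024). For an $\alpha$-Hölder gradient it has the same exponent $1+1/\alpha$, but it *prescribes* a distance proportional to $|\partial_iE|^{1/\alpha}$ between each weight and its terminal. Here there is one terminal, and distances of this size have to arise from the dynamics. The observation that a step of size $x^{1-\alpha}$ exceeds a small distance $x$ was used by Wei et al. (2020). The additional difficulty here is that any of the other weights can take over the terminal at any step.

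Sections 2 and 3 describe the derivative and the algorithm. Section 4 states the results, Section 5 gives examples showing sharpness, and Section 6 concludes. The proofs of the main results are in the Appendix.

## 2. Fractional-order derivative

Throughout, $0<\alpha<1$ and $\beta=1-\alpha$.

**Definition 2.1.** The Caputo derivative of $\phi$ with terminal $c\le t$ is

$$ {}_cD_t^\alpha\phi(t)=\frac1{\Gamma(1-\alpha)}\int_c^t(t-s)^{-\alpha}\phi'(s)\,ds. \tag{1}$$

If $\phi$ is affine, this equals

$$\frac{(t-c)^\beta}{\Gamma(2-\alpha)}\,\phi'(t). \tag{2}$$

In general, (2) is only the leading term of (1). Equations (20) and (24) of Wang et al. (2017) apply (2) to each weight, and we take this as the definition of the search direction.

## 3. Algorithm description

### 3.1. Network and error function

Consider a network with $p$ inputs, $n$ hidden neurons and one output, with activations $g$ and $f$. For samples $(\mathbf x^j,O^j)\in\mathbb R^p\times\mathbb R$, its error is

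$$E(\mathbf w)=\frac12\sum_{j=1}^J\Big(O^j-f\Big(\sum_{i=1}^nu_i\,g(\mathbf v_i\cdot\mathbf x^j)\Big)\Big)^2, \tag{3}$$

where $\mathbf w=(\mathbf u,\mathbf v_1,\dots,\mathbf v_n)\in\mathbb R^N$. Only Corollary 4.3 uses this form. Elsewhere, $E$ is any nonnegative $C^1$ function on $\mathbb R^N$ with $N\ge2$.

### 3.2. Caputo BP with the terminal at the smallest weight

Let $\eta_k$ be the learning rate and put $h_k=\eta_k/\Gamma(2-\alpha)$. The update is

$$w_i^{k+1}=w_i^k-h_k\,(w_i^k-c_k)^\beta\,\partial_iE(\mathbf w^k),\qquad c_k=\min_l w_l^k. \tag{4}$$

Wang et al. write their minimum over the iteration index as well, and treat it as a constant in their proofs. During training, it can only be taken over the iterates produced so far. That running minimum is $c_k$: the smallest weight does not move in (4), so $c_{k+1}\le c_k$.

The continuous-time limit is

$$\dot w_i=-(w_i-\min_l w_l)^\beta\,\partial_iE(\mathbf w). \tag{5}$$

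Along a solution, $\min_lw_l$ is locally Lipschitz. Almost everywhere its derivative is that of a smallest weight, which is zero. Thus no weight in (5) ever goes below $c_0$.

In (4), a weight with slope $\varepsilon>0$ at height $x>0$ above the terminal moves down by $h_k\varepsilon x^\beta$. It crosses the terminal when $x<(h_k\varepsilon)^{1/\alpha}$, and the previously frozen weight is then free to move.

## 4. Main results

Let $S(\mathbf w)$ be the **second largest** of the numbers $|\partial_1E(\mathbf w)|,\dots,|\partial_NE(\mathbf w)|$, counted with multiplicity. So $S(\mathbf w)<\varepsilon$ means that all partial derivatives, with at most one exception, are smaller than $\varepsilon$ in absolute value. To measure near-collisions of weights, set

$$\kappa_k=\max\Big\{1,\ \max_{a<b}\frac{|w_a^k-w_b^k|}{|w_a^{k+1}-w_b^{k+1}|}\Big\},\qquad B_T=\frac1T\sum_{k<T}\kappa_k^{1/4}. \tag{6}$$

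We use the following assumptions.

- **(A1)** The iterates lie in a convex set on which $\nabla E$ is $L$-Lipschitz and $\max_iw_i-\min_iw_i\le D$.
- **(A2)** $h/2\le h_k\le h$ for all $k$, where $h>0$ and $hLD^\beta\le1$.
- **(A3)** The weights of each iterate are pairwise distinct, and $\sup_TB_T<\infty$.

Suppose that $E$ is $C^2$ and that $\{E\le E(\mathbf w^0)\}$ is bounded. Then (A1) holds on a ball for all small $h$ and all rates in $[h/2,h]$, by induction on the descent inequality (10) below. Condition (A3) allows distances between weights to tend to zero exponentially fast.

**Theorem 4.1.** *Let $\{\mathbf w^k\}$ be generated by (4), assume (A1)–(A3), and let $\delta=\min_{a<b}|w_a^0-w_b^0|$.*

*(i) There is a constant $C$, depending only on $\alpha$, with the following property. For $0<\varepsilon\le D^\alpha/h$, $0<\zeta<1$, and integers $0\le K<T$ with $T\ge\log(D/\delta)$,*

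$$\#\{K\le k<T:\ S(\mathbf w^k)\ge\varepsilon\}\le\zeta T+\Big(\frac{NB_T}{\zeta}\Big)^{C}\Big(1+\frac{E(\mathbf w^K)-E(\mathbf w^T)}{h^{1/\alpha}\varepsilon^{1+1/\alpha}}\Big). \tag{7}$$

*(ii) For every $\varepsilon>0$, the fraction of $k<T$ with $S(\mathbf w^k)\ge\varepsilon$ tends to zero. If $\mathbf w^k\to\mathbf w^*$, then at most one partial derivative of $E$ is nonzero at $\mathbf w^*$. The sequence does converge if it is bounded and $E$ is strictly convex.*

*(iii) Suppose also that $S(\mathbf w^k)\ge\mu\sqrt{E(\mathbf w^k)}$ for some $\mu>0$ and all $k$. Then $E(\mathbf w^k)=O(k^{-2\alpha/(1-\alpha)})$. If moreover $\alpha>1/3$, the weights converge to a zero of $E$.*

Taking $K=0$ and $\zeta=1/2$ in (7), we see that $\min_{k<T}S(\mathbf w^k)<\varepsilon$ whenever $T\ge\log(D/\delta)$ and

$$T>2\,(2NB_T)^C\big(1+E(\mathbf w^0)\,h^{-1/\alpha}\varepsilon^{-1-1/\alpha}\big). \tag{8}$$

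The next theorem addresses the non-collision condition.

**Theorem 4.2.** *In (i) and (ii), let the initial weights be distinct and let $0<\sigma\le1/2$.*

*(i) If the $h_k$ are independent and uniform on $[(1-\sigma)h,h]$, then (A3) holds almost surely, and $\mathbb E B_T\le2N^{1/2}\sigma^{-1/4}$ for every $T$.*

*(ii) At any iterate with distinct weights, at least half of the rates in $[(1-\sigma)h,h]$ give $\kappa_k\le4N^2/\sigma$. Choosing such a rate at every step ensures (A3), with $B_T\le2N^{1/2}\sigma^{-1/4}$.*

*(iii) Let $E$ be real analytic and $h_k\equiv h$. For almost every $\mathbf w^0$, the following holds without (A1)–(A3). If $\mathbf w^k\to\mathbf w^*$ and $S(\mathbf w^*)>0$, then $\mathbf w^*$ is degenerate: some index $i$ has both $w_i^*=\min_lw_l^*$ and $\partial_iE(\mathbf w^*)=0$.*

In a network with more input features than samples, one exceptional weight does no harm. The linear independence argument behind the next result goes back to Gori and Tesi (1992).

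**Corollary 4.3.** *Let $E$ be given by (3), where $f$ and $g$ are $C^2$ with positive derivatives. Suppose that $\mathbf x^1,\dots,\mathbf x^J$ remain linearly independent after any one feature is deleted, as holds for generic inputs when $J<p$. Assume (A1)–(A3), that the weights stay bounded, and that $E(\mathbf w^0)<E(\mathbf 0)$. Then $E(\mathbf w^k)=O(k^{-2\alpha/(1-\alpha)})$. For $\alpha>1/3$, the weights converge to a network that fits every sample.*

For the order $\alpha=7/9$ favored in the experiments of Wang et al. (2017), this bound is $O(k^{-7})$.

## 5. Examples

The examples have $N=2$ and allow any rates $h_k\in[h/2,h]$, including those of Theorem 4.2(i) and (ii). In the first two, $E=\varphi(w_1+w_2)$. With $y_k=w_1^k+w_2^k$ and $x_k=|w_1^k-w_2^k|$, we have $S(\mathbf w^k)=|\varphi'(y_k)|$ and

$$y_{k+1}=y_k-h_k\varphi'(y_k)x_k^\beta,\qquad x_{k+1}=|x_k-h_k\varphi'(y_k)x_k^\beta|. \tag{9}$$

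### 5.1. The iteration bound is sharp

Let $\varepsilon\le1$, $h\le1/2$ and $\lambda=(h\varepsilon)^{1/\alpha}$. Let $\varphi$ be the even convex function with $\varphi(0)=0$ and $\varphi'(y)=\min\{y,\varepsilon\}$ for $y\ge0$. Start with $x_0=\lambda/2$, $y_0>0$ and $E(\mathbf w^0)\ge1$.

By induction, $x_{k+1}\le\max\{x_k,h\varepsilon x_k^\beta\}\le\lambda$ and $y_{k+1}\ge(1-h)y_k>0$. Hence (A1) and (A2) hold with $L=2$ and $D=1$, and each step lowers $E$ by at most $\varepsilon\lambda$. The inequality $S<\varepsilon$ requires $E<\varepsilon^2/2\le E(\mathbf w^0)/2$. Reaching it therefore takes at least

$$\tfrac12E(\mathbf w^0)\,h^{-1/\alpha}\varepsilon^{-1-1/\alpha}$$

steps. This matches (8) in $\varepsilon$, $h$ and $E(\mathbf w^0)$.

If instead $x_0=\lambda$ and $h_0=h$, then $x_1=0$ and the algorithm stops with $S=\varepsilon$. So (A3) cannot simply be omitted.

### 5.2. The error rate is sharp, and the flow fails

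Let $\varphi(y)=y^2/2$, so that $S=\sqrt{2E}$. Put $\omega=\max\{\alpha,1/2\}$ and $\lambda_k=(hy_k)^{1/\alpha}$. Take $h\le1-\omega^\alpha$, $0<y_0\le1$ and $0<x_0\le\lambda_0$.

For $t\in[0,1]$ and $\xi\in[1/2,1]$ we have $|t-\xi t^\beta|\le\omega$, because $t\le t^\beta\le\alpha+\beta t$. Thus $x_k\le\lambda_k$ implies $x_{k+1}\le\omega\lambda_k$. It also implies $y_{k+1}\ge(1-h)y_k\ge\omega^\alpha y_k$, and so $x_{k+1}\le\lambda_{k+1}$.

Therefore (A1) and (A2) hold with $L=2$ and $D=1$, and
$$y_{k+1}\ge y_k\big(1-h^{1/\alpha}y_k^{\beta/\alpha}\big).$$
The factor in parentheses is at least $1/2$, so the increments of $y_k^{-\beta/\alpha}$ are bounded. This bounds $E(\mathbf w^k)$ below by a positive multiple of $k^{-2\alpha/\beta}$. Under (A3), Theorem 4.1(iii) now gives

$$E(\mathbf w^k)\asymp k^{-2\alpha/(1-\alpha)}.$$

Both initial weights are positive, since $x_0<y_0$. Every solution of (5) from the same point therefore has $E\ge2c_0^2>0$ and $S\ge2c_0$ forever.

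### 5.3. One exception is necessary

Let $E=\frac12w_1^2+\frac12(w_2-2)^2$ and $h\le1/2$, and start anywhere in $(\frac12,1)\times(1,2)$. Then $w_2$ increases without passing $2$, and $w_1$ never moves. Conditions (A1)–(A3) hold with $L=1$, $D=2$ and $\kappa_k=1$. Nevertheless $\partial_1E(\mathbf w^k)>1/2$ for all $k$.

## 6. Conclusions

Under (A1)–(A3), Caputo BP with the terminal at the smallest weight cannot stall while two partial derivatives remain large. Overshooting moves the terminal, and the worst-case cost is of order $\eta^{-1/\alpha}\varepsilon^{-1-1/\alpha}$, compared with $\eta^{-1}\varepsilon^{-2}$ for ordinary gradient descent.

Two questions remain open. We have not proved that (A3) holds for almost every initial point when the rate is exactly constant; for that case, without (A3), we have only Theorem 4.2(iii). Nor have we proved that the whole weight sequence converges for a general nonconvex error.

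## Appendix

We begin with the standard descent estimate, which also underlies the monotonicity theorem of Wang et al. (2017). Put $R_k=\sum_l(w_l^k-c_k)^\beta(\partial_lE(\mathbf w^k))^2$. By (A1), $\|\mathbf w^{k+1}-\mathbf w^k\|^2\le h_k^2D^\beta R_k$. The Lipschitz bound and (A2) then give

$$E(\mathbf w^k)-E(\mathbf w^{k+1})\ge h_kR_k-\frac L2h_k^2D^\beta R_k\ge\frac h4R_k\ge\frac{\|\mathbf w^{k+1}-\mathbf w^k\|^2}{4hD^\beta}. \tag{10}$$

Fix $\varepsilon$ as in Theorem 4.1(i), so that $\lambda=(h\varepsilon)^{1/\alpha}\le D$. Define rescaled positions, slopes and heights by

$$z_l^t=w_l^t/\lambda,\qquad s_l^t=\partial_lE(\mathbf w^t)/\varepsilon,\qquad d_l^t=(w_l^t-c_t)/\lambda.$$

Let $m_t$ be the index of the smallest weight, and let $Q_t=\sum_l(s_l^t)^2(d_l^t)^\beta$. With $\xi_t=h_t/h\in[1/2,1]$, the update becomes

$$z_l^{t+1}=z_l^t-\xi_ts_l^t(d_l^t)^\beta. \tag{11}$$

Since $R_t=\varepsilon^2\lambda^\beta Q_t$, we have

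$$E(\mathbf w^t)-E(\mathbf w^{t+1})\ge\tfrac14\varepsilon\lambda Q_t,\qquad \|\mathbf s^{t+1}-\mathbf s^t\|^2\le(hLD^\beta)^2(\lambda/D)^\beta Q_t\le Q_t. \tag{12}$$

The weight $m_t$ does not move at step $t$. Hence (11) gives the overshoot estimate

$$|s_l^t|\ge4(d_l^t)^\alpha\quad\Longrightarrow\quad|z_l^{t+1}-z_{m_t}^{t+1}|\ge\tfrac14|s_l^t|(d_l^t)^\beta. \tag{13}$$

In this situation a weight $l\ne m_t$ lands below $m_t$ if $s_l^t>0$, and above it if $s_l^t<0$.

Finally, write $\log^+=\max\{\log,0\}$ and define

$$\ell_t=\max\{\log^+(1/d_l^t):\ l\ne m_t,\ |s_l^t|\ge1/2\},$$

with $\ell_t=0$ if the set is empty. This number is large when a weight with a large slope is very close to the smallest weight. The first lemma bounds it on average. The second shows that a long stall forces it to be large.

**Lemma A.1.** *If $T\ge\log(D/\delta)$, then $\sum_{t<T}\ell_t\le4N^2B_TT/\alpha$.*

**Proof.** Consider the logarithmic energy
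$$U_t=\sum_{a<b}\log^+\frac1{|z_a^t-z_b^t|}\ge0.$$
Each term increases by at most $\log\kappa_t$ in one step.

Suppose that $\alpha\ell_t\ge\log8$, and let $l$ attain $\ell_t$. Then (13) applies, so the term of the pair $\{l,m_t\}$ changes from $\ell_t$ to at most $\beta\ell_t+\log8$. Therefore

$$U_{t+1}\le U_t+\tfrac12N^2\log\kappa_t+\log8-\alpha\ell_t.$$

This inequality also holds when $\alpha\ell_t<\log8$, by the first observation alone.

Now sum over $t<T$. We have $U_0\le\frac12N^2\log(D/\delta)\le\frac12N^2T$ and $\sum_{t<T}\log\kappa_t\le4TB_T$. Since $N\ge2$ and $B_T\ge1$, the claim follows. ∎

For the second lemma, let $0<\theta\le\theta_0:=\frac12\,24^{-1/\beta}$ and put

$$A=4/\alpha,\qquad b=A(A+4),\qquad \tau=\theta^{\beta(A+2)},\qquad \rho=\theta^b,\qquad q=\tau^2\theta^2\rho^\beta.$$

These choices give $\tau\le1/24$, $\rho\le1/e$ and $4\rho^\alpha\le\tau$.

**Lemma A.2.** *There is $M_0=M_0(\alpha)$ with the following property. Let $W=\{k,\dots,k+M-1\}$, where $M_0\le M\le1/\theta$. Suppose that $S(\mathbf w^k)\ge\varepsilon$, and that $\kappa_t\le1/\theta$ and $Q_t\le q$ for all $t\in W$. Then $\Sigma:=\sum_{t\in W}\ell_t\ge M^{3/2}$.*

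**Proof.** By (12), $|s_l^t-s_l^k|\le M\sqrt q\le\tau$ for all $l$ and all $t\in W$. Consider an index with $|s_l^k|\ge2\tau$. Throughout $W$, its slope keeps its sign and satisfies $|s_l^t|\ge\tau$. Since $Q_t\le q$, its height is at most $\rho$, so (13) applies to it.

Choose $i\ne j$ with $|s_i^k|,|s_j^k|\ge1$. Both slopes have absolute value at least $1/2$ on $W$. Since their heights are at most $1/e$, we have the following fact.

> (F) Suppose that the height of $i$, or of $j$, is positive at $R$ consecutive times of $W$ and grows by a factor of at least $e$ from each of these times to the next. Then $\Sigma\ge1+2+\dots+R\ge R^2/2$.

**Case 1.** One of the two slopes is negative, say $s_j^k<0$.

At time $k+1$, one of $i,j$ has negative slope and positive height. Indeed, if $j\ne m_k$, take $j$. If $j=m_k$ and $s_i^k<0$, take $i$. If $j=m_k$ and $s_i^k>0$, then $i$ lands below $j$, and we take $j$.

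The terminal never rises. So by (13), each later step in $W$ takes the height $d$ of this weight to at least $d^\beta/8\ge\rho^{-\alpha}d/8\ge ed$. By (F), $\Sigma\ge(M-1)^2/2$, which is at least $M^{3/2}$ for large $M$.

**Case 2.** Both slopes are positive.

Let $P=\{l:s_l^k\ge2\tau\}$, which contains $i$ and $j$. Let $X_t\in(0,\rho]$ be the diameter of $\{z_l^t:l\in P\}$. Call a time $t$ *inner* if $m_t\in P$, and *outer* otherwise. For $t,t+1\in W$ we claim that

$$X_{t+1}\ge\theta X_t\qquad\text{always}, \tag{14}$$

$$X_{t+1}\ge\theta^{A+3}X_t^\beta\qquad\text{if $t$ is inner}, \tag{15}$$

$$d_i^{t+1}\ge\max\{\theta^{-A}d_i^t,\ \theta^2X_t\}\qquad\text{if $t+1$ is outer}. \tag{16}$$

Inequality (14) follows from $\kappa_t\le1/\theta$. For (15), apply (13) to the highest member of $P$, whose height is $X_t$, and use $\tau/4\ge\theta^{A+3}$.

For (16), let $l=m_{t+1}\notin P$, so that $s_l^t\le3\tau$. This weight lands below every $a\in P$. By (11) and (13),

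$$3\tau(d_l^t)^\beta\ge\tfrac14s_a^t(d_a^t)^\beta\qquad(a\in P).$$

Taking first $a=i$ and then the highest member of $P$, we obtain

$$d_l^t\ge(24\tau)^{-1/\beta}d_i^t\ge2\theta^{-A-1}d_i^t,\qquad d_l^t\ge12^{-1/\beta}X_t\ge2\theta X_t.$$

In particular, $z_l^t-z_i^t\ge d_l^t/2$. Hence $d_i^{t+1}=|z_i^{t+1}-z_l^{t+1}|\ge\theta d_l^t/2$, which proves (16).

Write $X_t=\theta^{\nu_t}$, so that $\nu_t\ge b$. Let $t<t'$ be successive inner times, with $R=t'-t-1$ outer times between them. If $R\ge1$, then (16) gives

$$\theta^b\ge d_i^{t+R}\ge\theta^{\nu_t+2-A(R-1)}.$$

Thus $R\le1+\nu_t/A$, which also holds for $R=0$. Using (15) once, (14) $R$ times, and $A+4=\alpha b/4\le\alpha\nu_t/4$, we find

$$\nu_{t'}\le\beta\nu_t+A+3+R\le(\beta+\alpha/4)\nu_t+A+4\le(1-\alpha/2)\nu_t. \tag{17}$$

Suppose now that $\Sigma<M^{3/2}$, and let $r$ be the number of inner times in $W$. If $r\ge1$, then (17) shows that the first inner time $t$ has $\nu_t\ge e^{\alpha(r-1)/2}$. At that time one of $i,j$ has height in $(0,X_t]$, so $\Sigma\ge\ell_t\ge\nu_t$. Consequently
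$$r\le1+(3/\alpha)\log M.$$

The outer times form at most $r+1$ runs of consecutive times. On each run $d_i^t>0$, so (16) and (F) bound its length by $\sqrt2M^{3/4}$. Therefore $M\le r+(r+1)\sqrt2M^{3/4}$. This is false once $M\ge M_0(\alpha)$. ∎

**Proof of (i) of Theorem 4.1.** Write $B=B_T$ and set

$$M=\lceil M_1(N^2B/\zeta)^2\rceil,\qquad\theta=(MB)^{-8}.$$

Here $M_1=M_1(\alpha)$ is chosen so large that $M\ge M_0$, $\theta\le\theta_0$, and

$$\frac1M+\frac{4N^2B}{\alpha\sqrt M}\le\zeta.$$

At most $M$ of the indices counted in (7) exceed $T-M$. Each remaining index starts a window of length $M$ inside $[K,T)$. By Lemma A.2, that window is of one of the following three kinds. We count them using the fact that each time lies in at most $M$ windows.

1. *Some $\kappa_t$ exceeds $1/\theta$.* By (6), at most $TB\theta^{1/4}\le T/M^2$ times have this property. There are at most $T/M$ such windows.
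2. *The sum of the $\ell_t$ is at least $M^{3/2}$.* By Lemma A.1, there are at most $4N^2BT/(\alpha\sqrt M)$ such windows.
3. *Some $Q_t$ exceeds $q$.* By (12), there are at most $4M(E(\mathbf w^K)-E(\mathbf w^T))/(q\varepsilon\lambda)$ such windows.

The first two kinds contribute at most $\zeta T$. The number $q$ is a power of $\theta$ whose exponent depends only on $\alpha$. Since $NB/\zeta\ge2$, both $M$ and $4M/q$ are at most $(NB/\zeta)^{C}$ for some $C=C(\alpha)$. Finally, $\varepsilon\lambda=h^{1/\alpha}\varepsilon^{1+1/\alpha}$, which gives (7). ∎

**Proof of (ii) of Theorem 4.1.** It suffices to consider small $\varepsilon$. Take $K=0$ in (7), divide by $T$, let $T\to\infty$, and then let $\zeta\to0$. This proves the first claim. The second follows from the continuity of $S$.

Now let the sequence be bounded and $E$ strictly convex. Then $c_k$ decreases to some $c^*$, and $R_k\to0$ by (10). Let $\mathbf w$ be a cluster point and let $I=\{i:w_i=c^*\}$. Then $\partial_iE(\mathbf w)=0$ for $i\notin I$. So $\mathbf w$ is the unique minimizer of $E$ on the affine subspace where the coordinates in $I$ equal $c^*$.

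There are therefore finitely many cluster points. A bounded sequence with finitely many cluster points converges if its steps tend to zero, and they do by (10). ∎

**Proof of (iii) of Theorem 4.1.** Put $E_k=E(\mathbf w^k)$. If some $E_k=0$, the sequence is constant from then on, so assume $E_k>0$. By (ii) and monotonicity, $E_k\downarrow0$.

Let $r=(1+\alpha)/(2\alpha)>1$ and $\gamma=2\alpha/\beta$, so that $\gamma r=\gamma+1$. For large $m$, apply (7) with
$$K=2^m,\qquad T=2^{m+1},\qquad \zeta=1/4,\qquad \varepsilon=\mu\sqrt{E_T}.$$
All $T/2$ indices in $[K,T)$ are counted. Since $B_T$ is bounded, it follows that $TE_T^{\,r}\le C'E_K$ for large $m$, with $C'$ independent of $m$.

The numbers $a_m=2^{m\gamma}E_{2^m}$ thus satisfy $a_{m+1}^r\le2^\gamma C'a_m$. They are bounded because $r>1$. Monotonicity now gives $E_k=O(k^{-\gamma})$.

By (10) and the Cauchy–Schwarz inequality,

$$\sum_{2^m\le k<2^{m+1}}\|\mathbf w^{k+1}-\mathbf w^k\|\le\big(4hD^\beta\,2^mE_{2^m}\big)^{1/2}=O\big(2^{m(1-\gamma)/2}\big).$$

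This is summable when $\gamma>1$, that is, when $\alpha>1/3$. The weights then converge, and the error at the limit is zero. ∎

**Proof of (i) and (ii) of Theorem 4.2.** Fix an iterate with distinct weights, and let $\xi=h_k/h$ be uniform on $[1-\sigma,1]$. For each pair,

$$w_a^{k+1}-w_b^{k+1}=(1-\xi r_{ab})(w_a^k-w_b^k),$$

where $r_{ab}$ does not depend on $\xi$. For $x\ge2$, the inequality $|1-\xi r_{ab}|<1/x$ forces $r_{ab}>1/2$. It therefore confines $\xi$ to an interval of length at most $4/x$. With $H=2N^2/\sigma$, a union bound gives

$$\mathbb P(\kappa_k>x\mid\mathbf w^0,\dots,\mathbf w^k)\le H/x.$$

This is trivially true for $0<x<2$ as well. Taking $x=2H$ proves (ii).

Letting $x\to\infty$ shows that ties have probability zero. Integrating the tail bound shows that the conditional means of $\kappa_k^{1/4}$ and $\kappa_k^{1/2}$ are at most $\frac43H^{1/4}$ and $2H^{1/2}$, respectively. The first bound gives $\mathbb EB_T\le2N^{1/2}\sigma^{-1/4}$. The strong law for martingale differences with bounded variances gives $\limsup_TB_T\le\frac43H^{1/4}$ almost surely. This proves (i). ∎

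**Proof of (iii) of Theorem 4.2.** The update map is analytic on each open convex set $\{w_m<w_i\text{ for all }i\ne m\}$. There its Jacobian determinant is that of the matrix

$$\Big[\delta_{ij}\big(1-h\beta(w_i-w_m)^{-\alpha}\partial_iE\big)-h(w_i-w_m)^\beta\partial_i\partial_jE\Big]_{i,j\ne m}.$$

Set $w_m=0$ and $w_i=t$ for $i\ne m$, and let $t\downarrow0$. The off-diagonal entries tend to zero. A diagonal entry tends to $1$ if $\partial_iE(\mathbf 0)=0$, and to $\pm\infty$ otherwise. By diagonal dominance, the determinant is not identically zero, so its zero set is null.

The update map is thus a local diffeomorphism outside a null set, and preimages of null sets are null. Hence, for almost every $\mathbf w^0$, no two weights are ever equal.

Suppose that such an orbit converges to $\mathbf w^*$ with $S(\mathbf w^*)>0$. Let $I$ be the set of indices of the smallest weights of $\mathbf w^*$. Since $\mathbf w^*$ is a fixed point, its partial derivatives vanish outside $I$, and so $|I|\ge2$.

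If $\mathbf w^*$ were not degenerate, there would be $a>0$ with $|\partial_iE(\mathbf w^k)|\ge a$ for all $i\in I$ and all large $k$. For large $k$, the smallest weight also has its index in $I$. The diameter $Y_k>0$ of $\{w_i^k:i\in I\}$ tends to zero. Comparing the highest and lowest of these weights gives

$$Y_{k+1}\ge haY_k^\beta-Y_k\ge2Y_k$$

for all large $k$, a contradiction. ∎

**Proof of Corollary 4.3.** The closure of the orbit is compact, and on it $E\le E(\mathbf w^0)<E(\mathbf 0)$. It therefore avoids $\{\mathbf u=\mathbf 0\}$, where $E=E(\mathbf 0)$. Hence there is $a>0$ such that, at every iterate, some hidden neuron $i$ satisfies

$$|u_i|\,f'(\chi_j)\,g'(\mathbf v_i\cdot\mathbf x^j)\ge a\quad\text{for all }j,\qquad\text{where }\chi_j=\sum_lu_lg(\mathbf v_l\cdot\mathbf x^j).$$

For this neuron,
$$\nabla_{\mathbf v_i}E=\sum_jt_j\mathbf x^j,\qquad t_j=(f(\chi_j)-O^j)\,u_if'(\chi_j)g'(\mathbf v_i\cdot\mathbf x^j),$$
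and so $\|\mathbf t\|\ge a\sqrt{2E}$.

Delete the component of $\nabla_{\mathbf v_i}E$ with the largest absolute value. The remaining vector has norm at most $\sqrt{p-1}\,S$. By the independence hypothesis, its norm is at least $a'\|\mathbf t\|$, where $a'>0$ depends only on the inputs. Thus $S\ge\mu\sqrt E$ along the orbit for some $\mu>0$, and Theorem 4.1(iii) applies. ∎
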